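\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\ind}{\mathbf 1}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Predictive Distributions Suffice for Sequential Follow-Up Design,\\
up to a Sharp Factor of Two in Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

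\begin{document}
\maketitle

\begin{abstract}
We consider a source study that measures surrogates at finitely many visits in a fixed order, pays for each visit, and sees a long-run outcome at the last one. Units may be dropped along the way. The estimands are distributional and quantile treatment effects in a target population, and the transport weights are bounded. We ask how much must be known about the surrogate process in order to decide whom to follow. Whatever its dimension and dynamics, the running predictive distributions of the outcome suffice, together with the unit's treatment and weight. Every design is matched by one that uses only these quantities, has at most twice the expected cost, and has no larger asymptotic variance for all thresholds, regular quantiles, and their contrasts simultaneously. For finitely many estimands, a closed-form rule with one tuning matrix does this up to arbitrarily small slack, against all adaptive protocols and all estimators, in local asymptotic mean squared error. The factor two is sharp as the number of visits grows. The property characterizes distributional targets: for a bounded nonconstant outcome summary, the price of designing from its conditional mean is two if that mean determines its distribution, and is infinite otherwise. Finally, when the baseline laws are known and baseline records are free, we determine up to universal constants the least expected cost, at each law, of a confidence interval for a transported distribution function value that is valid at all laws in finite samples. The bounds extend to uniform bands with an additional logarithm.
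\end{abstract}

\section{Introduction}

A long-run outcome is usually reached through a sequence of costly steps. In an HIV trial, patients return for repeated immunologic measurements before the final assessment. In a training program, participants are traced and interviewed for years. After a few visits it may be almost certain that one participant will end above the population median, while the position of another is still open. An investigator interested in the median should then spend more on the second participant.

\citet{Wang2026} developed efficient inference for transported distributional and quantile treatment effects with one round of surrogates and a given validation mechanism. That paper shows that the gain from a surrogate varies across quantiles and is governed by the conditional distribution function of the outcome given the surrogate. It leaves high-dimensional surrogate processes to future work. Its practical motivation also raises the question of how cheaply such a process allows the outcome distribution to be learned.

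This appears to require much more than outcome regressions. The value of the next visit depends on what it will reveal and on the later visits that it makes possible. The best design therefore depends on the law of the future surrogate path. A forecast of the outcome says how much uncertainty remains, but it does not say when that uncertainty will be resolved.

We show that everything beyond the forecasts is worth at most a factor of two in cost. For a single quantile treatment effect (QTE), a rule with this guarantee retains a unit through visit $t$ with probability
\begin{equation}\label{eq:intro}
\rho_t=\min\left\{1,\ \frac{\gamma w}{f}\left(\sum_{s=1}^{t}\frac{c_s}{m_{s-1}(1-m_{s-1})}\right)^{-1/2}\right\}.
\end{equation}
Here $c_s$ is the cost of visit $s$, and $m_s$ is the conditional probability after that visit that the outcome falls below the target quantile of the unit's arm. The density at that quantile is $f$, the unit's transport weight is $w$, and $\gamma$ is set by the budget.

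There are three main results. All concern finitely many visits in a fixed order, bounded weights, and expected cost. First, we prove a complete-class theorem. Any covariance matrix that an adaptive protocol can attain for finitely many estimands is matched, up to arbitrarily small slack and at no more than twice the cost, by a matrix version of \eqref{eq:intro} (Theorem \ref{thm:complete}). For any given design, a single design based on forecasts matches it over the entire outcome distribution at no more than twice its cost (Theorem \ref{thm:whole}). The comparison therefore requires no choice of quantile or loss. Second, the constant is sharp (Theorem \ref{thm:sharp}), and a finite constant exists only for distributional summaries (Theorem \ref{thm:dichotomy}). In particular, the conditional mean of the outcome gives no such guarantee, even for estimating a mean. Third, with known baseline laws and free baseline records, an explicit functional of the forecasts determines the cost of finite-sample valid inference up to constants that do not depend on the process or the number of visits (Theorem \ref{thm:finite}).

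Section \ref{sec:related} discusses earlier work and Section \ref{sec:setup} defines the model. Section \ref{sec:theory} states the results, including estimation with fitted forecasts. Section \ref{sec:example} gives a Brownian example in which the saving over all two-phase designs is polynomial in the cost of complete follow-up. Section \ref{sec:discussion} describes the scope, and the Appendix contains the proofs.

\section{Related Literature}\label{sec:related}

\paragraph{Surrogates as auxiliary information.}
\citet{KallusMao2025} quantify the value of surrogates for average effects without a surrogacy assumption. \citet{Wang2026} treats transported distributions and quantiles, and \citet{Hirata2026} also study distributional effects with partially observed outcomes. For survival outcomes, \citet{Mukhin2026} derive the gain from an intermediate event history and \citet{Du2026} the gain from monitoring it for longer. Those gain formulas compare specified observation schemes. Our comparison ranges over all follow-up schemes. The conditional mean of the outcome is the surrogate index of \citet{Athey2019}, and Theorem \ref{thm:dichotomy} explains why design needs its distributional counterpart.

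\paragraph{Validation and follow-up design.}
With one sampling decision, the optimal probability is proportional to a conditional standard deviation \citep{Gilbert2014,ZrnicCandes2024}. Versions that learn this rule in waves include \citet{KlugerBates2026} and \citet{WangEtAl2026}. \citet{ZhangvdL2026} optimize longitudinal treatment randomization by a backward recursion. Closest to our problem, \citet{FeldmanRomano2026} stop costly trajectories at random using fitted maps from a running score to a continuation probability. Their main guarantees concern coverage and budget. We are not aware of an earlier bound on the loss from using forecasts alone, relative to all history-dependent designs.

\paragraph{Randomized truncation.}
Unbiased Monte Carlo methods optimize the distribution of a truncation level using the variances and costs of successive levels \citep{RheeGlynn2015,Cui2018,BeatsonAdams2019}. For threshold probabilities, \citet{GilesHajiAli2019} gain by refining only those paths that lie near the threshold. The example in Section \ref{sec:example} is a version of their phenomenon. Our general results require no decay rates for the level variances.

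\paragraph{Technical antecedents.}
The estimator and variance formula for a fixed monotone design come from \citet{RobinsRotnitzky1992}; see also \citet{Tsiatis2006}. Lower bounds over adaptive designs appear in \citet{Armstrong2022}. We use the van Trees argument \citep{GillLevit1995} and the change-of-measure argument familiar from bandit problems \citep{Kaufmann2016}. Comparison with a clairvoyant is the idea behind prophet inequalities \citep{KrengelSucheston1977}, and inequality \eqref{eq:sum} is a finite-step form of a standard bound in online learning \citep{Auer2002}. Complete classes under the matrix order have a long history in regression design; see \citet{YangStufken2012}.

\section{Notation, Observed Data, and Estimands}\label{sec:setup}

The full record of a source unit is $O=(X,A,S_1,\ldots,S_{K-1},Y)$, with law $P$ and expectation $E$. Covariates and surrogates take values in arbitrary standard Borel spaces, $A\in\{0,1\}$, and $Y\in\Rbb$. Put $S_K=Y$ and $\cF_t=\sigma(X,A,S_1,\ldots,S_t)$. The baseline $(X,A)$ is always seen. Visit $t$ reveals $S_t$, costs a constant $c_t>0$, and requires all earlier visits. Complete follow-up costs $C=\sum_tc_t$.

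There are $n$ i.i.d.\ source units and an independent sample of $n_0$ target covariates, with $n/n_0\to\kappa\in(0,\infty)$. Target expectations carry the subscript $0$. A sequence is \emph{predictable} if its $t$th term is $\cF_{t-1}$-measurable. The positive semidefinite order is $\preceq$. We set $0/0=0$ and $x/0=\infty$ for $x>0$.

\begin{assumption}[Overlap]\label{ass:overlap}
The target covariate law has a bounded density $\omega$ with respect to the source covariate law, and $e_a(X)=P(A=a\mid X)$ is bounded away from zero for $a=0,1$.
\end{assumption}

This assumption is in force throughout. It makes the weight $w=\omega(X)/e_A(X)$ bounded, with $E\{w\ind(A=a)\}=1$.

\begin{definition}[Forecasts and estimands]\label{def:estimands}
The forecast after visit $t$ is the conditional distribution function $m_t(y)=P(Y\le y\mid\cF_t)$. Write $m_0(y)=g_A(y,X)$ and
\[
\psi_a(y)=E_0\,g_a(y,X),\qquad q_a(\tau)=\inf\{y:\psi_a(y)\ge\tau\},\qquad \Delta(\tau)=q_1(\tau)-q_0(\tau).
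\]
A quantile is \emph{regular} if $\psi_a$ has a positive derivative $f_a\{q_a(\tau)\}$ there. An \emph{estimand} is a vector $\theta\in\Rbb^d$ whose coordinates are finite linear combinations of values $\psi_a(y)$ and regular quantiles.
\end{definition}

Under consistency, exchangeability, and conditional transportability, $\psi_a$ is the target distribution function of the potential outcome $Y^a$ \citep[Proposition 4.1]{Wang2026}. These conditions are needed only for that interpretation.

A \emph{contrast} is a pair $\varphi=(\varphi_0,\varphi_1)$ of bounded measurable maps $\Rbb\to\Rbb^d$. Each estimand determines a contrast by linearity: $\psi_a(y)$ contributes $\ind(\cdot\le y)$ to $\varphi_a$, and $q_a(\tau)$ contributes $-\ind\{\cdot\le q_a(\tau)\}/f_a\{q_a(\tau)\}$. For a contrast, define
\[
\xi_t=wE\{\varphi_A(Y)\mid\cF_t\},\qquad D_t=\xi_t-\xi_{t-1},\qquad R_t=w^2\Cov\{\varphi_A(Y)\mid\cF_t\}.
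\]
Let $\chi(X)$ be $\sum_aE\{\varphi_a(Y)\mid X,A=a\}$ minus its target mean, and let $\Sigma_0=E_0\chi\chi^\top$.

\begin{definition}[Designs]\label{def:design}
A \emph{design} is a predictable sequence $1\ge\rho_1\ge\cdots\ge\rho_K\ge0$. Each unit draws an independent uniform variable $U$ and attends visit $t$ if $M_t=\ind(U\le\rho_t)$ equals one. The cost and covariance of the design are
\[
b(\rho)=E\sum_{t=1}^Kc_t\rho_t,\qquad
\Sigma(\rho)=E\sum_{t=1}^K\frac{D_tD_t^\top}{\rho_t},\qquad
\Omega(\rho)=\kappa\Sigma_0+\Sigma(\rho).
\]
It is a \emph{forecast design} if each $\rho_t$ is a measurable function of $A$, $w$, and $m_0(\cdot),\ldots,m_{t-1}(\cdot)$.
\end{definition}

For designs bounded away from zero, $\Omega(\rho)$ is the usual efficiency bound under monotone missingness. When $K=2$ and $\rho_1=1$, it is the three-term bound of \citet{Wang2026}, scaled by the source sample size. Zero probabilities are allowed for convenience. Replacing $\rho$ by $\rho\vee\eta$ restores positivity, does not increase $\Sigma$, and adds at most $\eta C$ to the cost.

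\begin{definition}[Adaptive protocols]\label{def:protocol}
A \emph{protocol} is a random vector $\sigma\in\{0,\ldots,K\}^n$ of last visits. For each $s$, the event $\{\sigma=s\}$ must be determined by the history of each unit $i$ through visit $s_i$, the target sample, and an independent random seed. The \emph{transcript} consists of $\sigma$, the observed histories, the target sample, and the seed. The total cost is $\sum_i\sum_{t\le\sigma_i}c_t$.
\end{definition}

This covers every rule that chooses the next unit to advance from all data seen so far. It includes pilot waves, dependent sampling, hard budget limits, and returning to a unit that had been set aside.

\section{Theory: Completeness, Sharpness, and Inference}\label{sec:theory}

We first analyze a closed-form rule for one quadratic loss, and then pass to simultaneous comparisons. The remaining subsections treat sharpness, estimated forecasts, and finite samples.

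\subsection{A Closed-Form Follow-Up Rule}

\begin{definition}[Accumulated-cost rule]\label{def:rule}
For a contrast and a $d\times d$ matrix $\Gamma\succeq0$, let
\[
r_t=\tr(\Gamma R_t),\qquad \Lambda_t=\sum_{s=1}^t\frac{c_s}{r_{s-1}},\qquad \rho_t^\Gamma=\min\{1,\Lambda_t^{-1/2}\}.
\]
Define constants by $a_0=0$ and $a_k=1+a_{k-1}^2/4$. Thus $a_1=1$, $a_2=5/4$, $a_3=89/64$, and $a_k$ increases strictly to $2$.
\end{definition}

The rule is a forecast design, because $R_t$ is determined by $A$, $w$, and $m_t(\cdot)$. For $\theta=\Delta(\tau)$ and $\Gamma=\gamma^2$, it is \eqref{eq:intro}. It is computed forward in time from one running sum.

\begin{proposition}[Cost--variance inequality]\label{prop:key}
For every $\Gamma\succ0$, the matrix $\Sigma(\rho^\Gamma)$ is finite, and every design $\rho$ with finite $\Sigma(\rho)$ satisfies
\begin{equation}\label{eq:key}
\tr\{\Gamma\Sigma(\rho)\}+b(\rho)\ \ge\ \tr\{\Gamma\Sigma(\rho^\Gamma)\}+\frac{b(\rho^\Gamma)}{a_K}.
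\end{equation}
\end{proposition}

The proof charges the cost of each visit to the variance still unresolved at that visit. A unit of variance resolved at visit $t$ has then accumulated the charge $\Lambda_t$. A clairvoyant who knew this charge in advance would sample at rate $\min\{1,\Lambda_t^{-1/2}\}$ from the start. The rule reaches that rate exactly at visit $t$. It therefore has the clairvoyant's variance, and its earlier oversampling costs at most a factor $a_K$.

\subsection{Completeness of Forecast Designs}

To compare with arbitrary protocols and estimators, we use local risk in the nonparametric model. A \emph{bounded submodel} multiplies the source and target laws by $1+u^\top h(O)$ and $1+u^\top h^0(X)$, where $h$ and $h^0$ are bounded and centered. Write $E_u$ and $\theta_u$ for the corresponding expectation and estimand.

\begin{definition}[Attainable precision and cost]\label{def:attainable}
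A pair $(\Omega,b)$ is \emph{attainable} if there is a sequence of protocols and transcript-based estimators $\widehat\theta$ such that, for every bounded submodel and every $L<\infty$, uniformly over $|u|\le L/\sqrt n$,
\[
E_u(\text{total cost})\le n\{b+o(1)\},\qquad
nE_u(\widehat\theta-\theta_u)(\widehat\theta-\theta_u)^\top\preceq\Omega+o(1)I.
\]
The protocols and estimators may depend on the unperturbed source and target laws.
\end{definition}

The competitor may thus know the entire dynamics of the surrogate process.

\begin{theorem}[Completeness of the closed-form rules]\label{thm:complete}
Let $\theta\in\Rbb^d$ be an estimand and let $(\Omega,b)$ be attainable.
\begin{enumerate}[label=(\roman*)]
\item For every $\Gamma\succ0$,
\[
\tr(\Gamma\Omega)+b\ge\tr\{\Gamma\Omega(\rho^\Gamma)\}+b(\rho^\Gamma)/a_K.
\]
\item For every $\delta>0$ there is a matrix $\Gamma\succ0$ such that
\[
\Omega(\rho^\Gamma)\preceq\Omega+\delta I,\qquad b(\rho^\Gamma)\le a_Kb+\delta.
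\]
\end{enumerate}
\end{theorem}

Part (i) serves an investigator with a quadratic loss, who takes $\Gamma$ proportional to the loss matrix and scales it to the budget. Any procedure that is equally precise must spend more than half as much. Part (ii) removes the need to specify a loss. Whatever balance of precision across quantiles another protocol achieves, a member of the family reproduces it. The next result covers the whole distribution and has no slack.

\begin{theorem}[Simultaneous domination]\label{thm:whole}
For every design $\rho$ there is a forecast design $\rho'$ with $b(\rho')\le a_Kb(\rho)$ such that
\[
\Sigma(\rho')\le\Sigma(\rho)\qquad\text{for every scalar contrast.}
\]
Consequently, $\Omega(\rho')\preceq\Omega(\rho)$ for every estimand for which $\Omega(\rho)$ is finite.
\end{theorem}

The same $\rho'$ serves all thresholds, all regular quantiles, and both arms. By the inequality of \citet{Anderson1955}, the smaller Gaussian covariance gives at least as much probability to every symmetric convex set. The comparison therefore also applies to simultaneous Wald bands over any grid of quantiles. Since $a_K<2$, a small positive floor can be added to $\rho'$ within the budget $2b(\rho)$ whenever $b(\rho)>0$.

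\subsection{Sharpness and the Role of Distributional Targets}

\begin{theorem}[The factor two is sharp]\label{thm:sharp}
Fix outcome laws in the two arms, and a scalar contrast such that $\varphi_a(Y)$ is nondegenerate in at least one arm. For each $K$ there are a surrogate process with these outcome laws, with $c_t\equiv1$ and $w\equiv2$, and a design $\rho$ of positive cost, such that every forecast design $\rho'$ with $\Sigma(\rho')\le\Sigma(\rho)$ satisfies
\[
b(\rho')\ge\{2-o(1)\}\,b(\rho)\qquad(K\to\infty).
\]
\end{theorem}

The bound holds even for forecast designs tuned to the true law. It thus measures the information absent from the forecasts, and no other formula based on them can lower it.

It is natural to ask whether less than a predictive distribution would do. Let $\zeta:\Rbb\to\Rbb^d$ be bounded, measurable, and nonconstant. Estimating the transported mean of $\zeta(Y^1)$ corresponds to the contrast $(0,\zeta)$. Call $\rho'$ a \emph{$\zeta$-design} if $\rho_t'$ depends only on $A$, $w$, and $E\{\zeta(Y)\mid\cF_s\}$ for $s<t$. Define $\operatorname{price}(\zeta)$ as the infimum of the constants $k$ with the following property: for all $K$, costs, and laws, each design $\rho$ with finite $\Sigma(\rho)$ admits a $\zeta$-design $\rho'$ with $\Sigma(\rho')\preceq\Sigma(\rho)$ and $b(\rho')\le kb(\rho)$.

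\begin{theorem}[Dichotomy]\label{thm:dichotomy}
If the range of $\zeta$ is affinely independent, then $\operatorname{price}(\zeta)=2$. Otherwise $\operatorname{price}(\zeta)=\infty$, and this already occurs with $K=1$.
\end{theorem}

Affine independence says exactly that the mean of $\zeta(Y)$ determines its distribution. It holds for every finite list of threshold indicators. It fails for the mean of an outcome with three or more values, and for any finite list of moments of an outcome ranging over an interval. The passage from average to distributional effects is what makes the estimand's own regressions adequate for design.

\subsection{One-Step Estimation with Fitted Forecasts}

Suppose an independent pilot supplies a weight $\widehat w(X,A)$, a design $\widehat\rho$, and distribution functions $\widehat m_t(\cdot)$ depending on the history through visit $t$. Write $\widehat m_0(y)=\widehat g_A(y,X)$ and set $\widehat m_K(y)=\ind(Y\le y)$. Run $\widehat\rho$ on the source cohort and compute
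\begin{equation}\label{eq:estimator}
\widehat\psi_a(y)=\frac1{n_0}\sum_{\text{target}}\widehat g_a(y,X)
+\frac1n\sum_{\text{source}}\ind(A=a)\,\widehat w\sum_{t=1}^K\frac{M_t}{\widehat\rho_t}\{\widehat m_t(y)-\widehat m_{t-1}(y)\}.
\end{equation}
Let $\widehat q_a(\tau)=\inf\{y:\widehat\psi_a(y)\ge\tau\}$, and form $\widehat\theta$ by substitution.

\begin{assumption}[Pilot accuracy]\label{ass:pilot}
The weights $\widehat w$ are uniformly bounded and $\widehat\rho_K\ge\eta$ for a fixed $\eta>0$. For some design $\rho$, with norms in $L_2(P)$,
\[
\|\widehat w-w\|+\max_t\|\widehat\rho_t-\rho_t\|+\max_t\sup_y\|\widehat m_t(y)-m_t(y)\|=o_p(1),
\]
and $\|\widehat w-w\|\sup_y\|\widehat m_0(y)-m_0(y)\|=o_p(n^{-1/2})$.
\end{assumption}

\begin{proposition}[Implementation]\label{prop:estimation}
Under Assumption \ref{ass:pilot}, the cost per cohort unit tends to $b(\rho)$ in probability, and
$\sqrt n(\widehat\theta-\theta)\rightsquigarrow N\{0,\Omega(\rho)\}$ for every estimand $\theta$.

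Given the conditions on $\widehat w$ and $\widehat m$, the conditions on $\widehat\rho$ hold with $\rho=\rho^\Gamma\vee\eta$ if the rule is computed from $\widehat w$, $\widehat m$, and consistent pilot estimates of the required quantiles and densities, and is then floored at $\eta$.
\end{proposition}

The product condition is the transport part of the one in \citet{Wang2026}, and it is automatic when $w$ is known. The later forecasts need only be consistent, because the investigator knows the follow-up probabilities. The design uses no regression beyond those already in \eqref{eq:estimator}.

\subsection{The Finite-Sample Cost of Valid Inference}

The preceding limits hold the process fixed as $n$ grows. When complete follow-up is very expensive, few units finish and those limits may be slow to take effect. We now give bounds that are uniform over processes.

In this subsection the target covariate law and the source law of $(X,A)$ are known, and the cohort size may be chosen freely. Only visits are charged. The model contains every source law $Q$ with the given baseline law. Fix an arm $a$ and a nonempty set $\cY\subseteq\Rbb$ of thresholds.

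\begin{definition}[Cost of valid inference]\label{def:cost}
Let $B^*(\varepsilon,\alpha)$ be the infimum of the expected total cost under $P$, over all cohort sizes, protocols, and families of intervals for $\psi_a(y)$, $y\in\cY$, such that
\begin{enumerate}[label=(\roman*)]
\item under every $Q$, simultaneous coverage is at least $1-\alpha$;
\item under $P$, all intervals have length at most $\varepsilon$ with probability at least $3/4$.
\end{enumerate}
For a finitely supported probability measure $\nu$ on $\cY$, put
\[
r_t=\ind(A=a)w^2\int m_t(1-m_t)\,d\nu,\qquad
H(\nu)=E\sum_{t:\,r_{t-1}>0}r_{t-1}\bigl(\sqrt{\Lambda_t}-\sqrt{\Lambda_{t-1}}\bigr),
\]
with $\Lambda_t$ as in Definition \ref{def:rule}. Let $H=\sup_\nu H(\nu)$.
\end{definition}

\begin{theorem}[Finite-sample cost]\label{thm:finite}
Let $0<\varepsilon\le1/8$ and $0<\alpha\le1/16$. If $\cY$ has $J$ points, then for every $P$, $K$, and cost sequence,
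\[
\frac1{192}\left(\frac{H^2}{\varepsilon^2}+\frac C\varepsilon\right)\log\frac1\alpha
\ \le\ B^*(\varepsilon,\alpha)\ \le\
128\left(\frac{H^2}{\varepsilon^2}+\frac C\varepsilon\right)\log\frac{4J}\alpha.
\]
If $\cY=\Rbb$ and $\psi_a$ is continuous under $P$, the same bounds hold with $J$ replaced by $3/\varepsilon$ and $128$ by $1152$. The upper bounds are achieved by forecast designs constructed from $P$.
\end{theorem}

The bounds agree up to constants for one threshold, and for a uniform band when $\alpha\le\varepsilon$. Inverting a band gives simultaneous quantile intervals without density estimation. One may regard $P$ as a working law: the cost and length guarantees hold when it is correct, and coverage holds regardless.

The term $H^2/\varepsilon^2$ depends on the surrogates only through the forecasts. The term $C/\varepsilon$ is the price of making no surrogacy assumption. Even when the first surrogate determines the outcome under $P$, on the order of $\varepsilon^{-1}\log(1/\alpha)$ units must be followed to the end.

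\section{An Analytic Illustration}\label{sec:example}

Let $X$ be constant and $e_a=1/2$. For a standard Brownian motion $W$ independent of $A$, put $S_t=W(1-2^{-t})$ for $t<K$, $Y=W(1)$, and $c_t=2^t$. Each surrogate visit halves the predictive variance and doubles the price, so $K\asymp\log C$. Consider $\theta=\psi_1(0)$, whose variance is proportional to that of the median $q_1(1/2)$.

Call a design \emph{two-phase} if, for some landmark $0\le j<K$, it has $\rho_1=\cdots=\rho_j$ and $\rho_{j+1}=\cdots=\rho_K$. This includes every validation rule that uses the surrogates up to a single landmark. Call it a \emph{fixed schedule} if every $\rho_t$ is $\cF_0$-measurable.

\begin{proposition}[Repeated decisions give a polynomial saving]\label{prop:brownian}
In this model, $H\asymp\log C$ for $\cY=\{0\}$, and $\inf_\rho b(\rho)\Sigma(\rho)\asymp\log^2C$ over designs with finite $\Sigma(\rho)$. The accumulated-cost rule has this order for all small enough $\Gamma>0$. Every two-phase design and every fixed schedule with finite $\Sigma(\rho)$ has $b(\rho)\Sigma(\rho)\gtrsim\sqrt C$. The implied constants are absolute.
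\end{proposition}

Compressing the history to its forecasts loses at most a factor of two. Restricting the design to one surrogate-based validation decision can lose an unbounded factor.

\section{Discussion and Scope}\label{sec:discussion}

The conditional distribution functions that make a surrogate-assisted estimator efficient also suffice, within a factor of two, to decide which data to collect. No model of future surrogate paths enters the closed-form rule.

Several limits should be kept in view. Visits have a fixed order and cannot be skipped, and treatment assignment is taken as given. The factor two refers to the true forecasts, and in the limit to consistent ones; it is not claimed for misspecified forecasts. Definition \ref{def:attainable} uses mean squared error, whereas Proposition \ref{prop:estimation} gives convergence in distribution. The matrix in Theorem \ref{thm:complete}(ii) depends on the law and on the covariance to be matched, and the design in Theorem \ref{thm:whole} is obtained by compactness. We have shown that $\lim_Ka_K=2$ is the best constant, but not that $a_K$ is best for each $K\ge2$. The logarithmic gap for bands at a fixed confidence level also remains open.

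\appendix

\section{Proofs for the Follow-Up Rule and Completeness}

Fix a contrast and $\Gamma\succeq0$. Put $v_t=D_t^\top\Gamma D_t$, and write $\av{Z}=E\sum_tv_tZ_t$ for a sequence $Z$, omitting terms with $v_t=0$. Thus $\tr\{\Gamma\Sigma(\rho)\}=\av{1/\rho}$ when $\Sigma(\rho)$ is finite. For $x\ge0$ let
\[
p(x)=\min(1,x^{-1/2}),\qquad \ell(x)=xp(x)=\min(x,\sqrt x),\qquad
\Psi(x)=\min_{0<z\le1}\left(\frac1z+xz\right)=\frac1{p(x)}+\ell(x).
\]
We also write $b(N)=E\sum_tc_tN_t$ for sequences that may exceed one.

\begin{lemma}[Charging cost to variance]\label{lem:charge}
For every nonnegative, nonincreasing, predictable $N$,
\begin{equation}\label{eq:charge}
\av{N\Lambda}\le b(N).
\end{equation}
Moreover,
\begin{equation}\label{eq:rulecost}
b(\rho^\Gamma)\le a_K\av{\ell(\Lambda)},\qquad
\av{\sqrt\Lambda}=E\sum_{t:\,r_{t-1}>0}r_{t-1}\bigl(\sqrt{\Lambda_t}-\sqrt{\Lambda_{t-1}}\bigr).
\end{equation}
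\end{lemma}

\begin{proof}
Orthogonality of martingale increments gives $r_{s-1}=E(\sum_{t\ge s}v_t\mid\cF_{s-1})$. In particular, almost surely, $r_{s-1}=0$ forces $r_t=v_t=0$ for all $t\ge s$. Hence $\Lambda_t$ is finite whenever $v_t>0$ or $r_{t-1}>0$. For any nonnegative predictable $x$, conditioning gives
\begin{equation}\label{eq:fubini}
E\sum_sr_{s-1}x_s=E\sum_tv_t\sum_{s\le t}x_s.
\end{equation}
Take $x_s=N_sc_s/r_{s-1}$ on $\{r_{s-1}>0\}$, and zero elsewhere. Then
\begin{equation}\label{eq:identity}
E\sum_sc_sN_s\ind(r_{s-1}>0)=E\sum_tv_t\sum_{s\le t}N_s(\Lambda_s-\Lambda_{s-1}).
\end{equation}
The inner sum is at least $N_t\Lambda_t$, which proves \eqref{eq:charge}. Taking instead $x_s=\sqrt{\Lambda_s}-\sqrt{\Lambda_{s-1}}$ on $\{r_{s-1}>0\}$ proves the identity in \eqref{eq:rulecost}.

For $N=\rho^\Gamma$, the left side of \eqref{eq:identity} is $b(\rho^\Gamma)$, since $\rho_s^\Gamma=0$ when $r_{s-1}=0$. It remains to show that, for $0=\Lambda_0<\Lambda_1<\cdots<\Lambda_t<\infty$,
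\begin{equation}\label{eq:sum}
\sum_{s\le t}p(\Lambda_s)(\Lambda_s-\Lambda_{s-1})\le a_t\,\ell(\Lambda_t).
\end{equation}
Use induction from $t=0$, and put $z=(\Lambda_{t-1}/\Lambda_t)^{1/2}\in[0,1]$. The last summand is $(1-z^2)\ell(\Lambda_t)$, and $\ell(\Lambda_{t-1})\le z\ell(\Lambda_t)$. The sum is therefore at most $(a_{t-1}z+1-z^2)\ell(\Lambda_t)\le(1+a_{t-1}^2/4)\ell(\Lambda_t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
With $N\equiv1$, \eqref{eq:charge} gives $\av\Lambda\le C$. Hence $\av{1/\rho^\Gamma}\le\av{1+\Lambda}<\infty$, and $\Sigma(\rho^\Gamma)$ is finite because $\Gamma\succ0$. By Lemma \ref{lem:charge},
\[
\av{1/\rho}+b(\rho)\ge\av{1/\rho+\rho\Lambda}\ge\av{\Psi(\Lambda)}\ge\av{1/\rho^\Gamma}+b(\rho^\Gamma)/a_K.\qedhere
\]
\end{proof}

The next lemma turns this family of scalar inequalities into a matrix inequality.

\begin{lemma}[A common tuning matrix]\label{lem:fixed}
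Let $V$ be a symmetric matrix and $b\ge0$. Suppose that
\begin{equation}\label{eq:family}
\tr(\Gamma V)+b\ge\tr\{\Gamma\Sigma(\rho^\Gamma)\}+b(\rho^\Gamma)/a_K\qquad\text{for all }\Gamma\succ0.
\end{equation}
Then, for every $\delta>0$, some $\Gamma\succ0$ satisfies $\Sigma(\rho^\Gamma)\preceq V+\delta I$ and $b(\rho^\Gamma)\le a_Kb+\delta$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $a_K\eta|\tr(V+\delta I)|\le\delta$, and $T>\max\{d\eta,(b+\delta)/\delta\}$. On the compact convex set $\mathcal K=\{\Gamma\succeq\eta I:\tr\Gamma\le T\}$, define
\[
F(\Gamma)=V+\delta I-\Sigma(\rho^\Gamma).
\]
This map is continuous. Indeed, writing $\Lambda^\Gamma$ to show the dependence on $\Gamma$, the matrix $D_tD_t^\top/\rho_t^\Gamma$ is almost surely continuous on $\mathcal K$. Its norm is at most $|D_t|^2(1+\Lambda_t^I/\eta)$, which is integrable by \eqref{eq:charge}.

Apply Brouwer's theorem to the Euclidean projection of $\Gamma-F(\Gamma)$ onto $\mathcal K$, as in \citet{HartmanStampacchia1966}. A fixed point $\Gamma$ satisfies
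\begin{equation}\label{eq:vi}
\tr\{(\Gamma'-\Gamma)F(\Gamma)\}\ge0\qquad\text{for all }\Gamma'\in\mathcal K.
\end{equation}
The choice $\Gamma'=\eta I$ gives $\tr\{\Gamma F(\Gamma)\}\le\eta\tr F(\Gamma)\le\delta/a_K$. Combined with \eqref{eq:family}, this yields
\[
\delta\tr\Gamma+b(\rho^\Gamma)/a_K\le b+\delta/a_K.
\]
The cost bound follows, and so does $\tr\Gamma<T$. We may therefore take $\Gamma'=\Gamma+sxx^\top$ in \eqref{eq:vi}, for any $x\in\Rbb^d$ and small $s>0$. Thus $F(\Gamma)\succeq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:whole}]
Forecast designs form a closed, bounded, convex subset of $L_2(P)^K$, which is weakly compact. The cost is weakly continuous. For a scalar contrast,
\[
\Sigma(\rho')=\sup_\lambda E\sum_t(2\lambda_t-\rho_t'\lambda_t^2)D_t^2,
\]
where $\lambda$ ranges over bounded nonnegative predictable sequences. To see equality, truncate $\lambda_t=1/\rho_t'$ and use monotone convergence. Hence $\Sigma$ is weakly lower semicontinuous.

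For each $\delta>0$ and each scalar contrast with $\Sigma(\rho)<\infty$, consider the weakly closed set of forecast designs satisfying
\[
b(\rho')\le a_Kb(\rho)+\delta,\qquad\Sigma(\rho')\le\Sigma(\rho)+\delta.
\]
Finitely many such sets always intersect: stack their contrasts into a vector, and apply Proposition \ref{prop:key} and Lemma \ref{lem:fixed} with $V=\Sigma(\rho)$. By compactness they all have a common point. This is the required design. The matrix statement follows because linear combinations of contrasts are contrasts.
\end{proof}

For adaptive protocols we need the following facts. The subscript $i$ denotes evaluation on unit $i$.

\begin{lemma}[Transcripts]\label{lem:transcript}
Fix a protocol and the source and target laws.
\begin{enumerate}[label=(\roman*)]
\item If the source law is multiplied by a bounded density $Z$, the transcript law is multiplied by $\prod_iZ_{i,\sigma_i}$, where $Z_t=E(Z\mid\cF_t)$.
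\item The functions $\bar\rho_t(o)=n^{-1}\sum_i\Pr(\sigma_i\ge t\mid O_i=o)$ form a design, and the expected total cost is $nb(\bar\rho)$.
\item If $h_t$ is a bounded martingale with $h_0=0$, then the variables $h_{i,\sigma_i}$ are centered, mutually uncorrelated, and uncorrelated with bounded functions of the target sample. Also,
\[
\sum_iE\,h_{i,\sigma_i}h_{i,\sigma_i}^\top=nE\sum_t\bar\rho_t(h_t-h_{t-1})(h_t-h_{t-1})^\top.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $\{\sigma=s\}$, the transcript is determined by the seed, the target sample, and the histories through the visits $s_i$, and so is that event itself. Independence gives, for bounded functions $G_i$,
\begin{equation}\label{eq:product}
E\Bigl\{\prod_iG_i(O_i)\Bigm|\text{transcript}\Bigr\}=\prod_iE\{G_i(O_i)\mid\cF_{i,t}\}\big|_{t=\sigma_i}.
\end{equation}
This proves (i). Applied to coordinates of $h_K$, it also proves the centering and correlation claims in (iii).

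The event $\{\sigma_i\ge t\}$ is the complement of the union of the events $\{\sigma=s\}$ with $s_i<t$. It therefore depends on unit $i$ only through visit $t-1$. Integrating out all other randomness proves (ii). Conditional on that other randomness, $\sigma_i$ is a stopping time for unit $i$. Orthogonality of the stopped increments gives the last identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Fix $\Gamma\succ0$ and $T\ge1$. Put $\lambda_t=\min(1/\rho_t^\Gamma,T)$ and $h_t=\sum_{s\le t}\lambda_sD_s$. Consider the bounded submodel with source density $1+u^\top h_K$ and target density $1+\kappa u^\top\chi$. The source baseline law is unchanged. Uniformly in $y$,
\[
\psi_{a,u}(y)=\psi_a(y)+u^\top\dot\psi_a(y)+O(|u|^2),\qquad
\dot\psi_a(y)=\kappa E_0\{\chi g_a(y,X)\}+E\{w\ind(A=a,Y\le y)h_K\}.
\]
The increments of $\dot\psi_a$ are bounded by a constant times those of $\psi_a$. Thus $\dot\psi_a$ is continuous at each regular quantile, and inversion gives
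\[
\theta_u=\theta+Gu+o(|u|),\qquad G=\kappa\Sigma_0+E\sum_t\lambda_tD_tD_t^\top.
\]

Write $u=z/\sqrt n$. Give the coordinates of $z$ independent priors with density $L^{-1}\cos^2\{\pi z_j/(2L)\}$ on $[-L,L]$. The prior information is $(\pi/L)^2I$. By Lemma \ref{lem:transcript}(i), the transcript score for $z$ is
\[
\frac1{\sqrt n}\sum_i\frac{h_{i,\sigma_i}}{1+u^\top h_{i,\sigma_i}}
+\frac1{\sqrt n}\sum_{\text{target}}\frac{\kappa\chi}{1+\kappa u^\top\chi}.
\]
Under the perturbed law, $h_t/(1+u^\top h_t)$ is a bounded martingale with increments $\lambda_tD_t+O(|u|)$. Apply Lemma \ref{lem:transcript} under that law, and let $\bar\rho^z$ be the induced design. Uniformly on the prior support, the information matrix $\mathcal I(z)$ satisfies
\begin{equation}\label{eq:info}
\tr\{\Gamma\mathcal I(z)\}=\kappa\tr(\Gamma\Sigma_0)+\av{\bar\rho^z\lambda^2}+o(1),\qquad b(\bar\rho^z)\le b+o(1).
\end{equation}
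Here we replaced $E_u$ by $E$ for bounded functions of one unit, at an error $O(|u|)$.

Let $\mathcal S$ be the score of the joint density of $z$ and the transcript, and put $\mathcal E=\sqrt n(\widehat\theta-\theta)-Gz$. Under the joint law, integration by parts gives $E\mathcal E\mathcal S^\top=G$. Expanding $E(\mathcal E-\mathcal S)^\top\Gamma(\mathcal E-\mathcal S)\ge0$ and using attainability, we obtain
\begin{equation}\label{eq:vt}
\tr(\Gamma\Omega)+o(1)\ge2\tr(\Gamma G)-E_z\tr\{\Gamma\mathcal I(z)\}-(\pi/L)^2\tr\Gamma,
\end{equation}
where $E_z$ averages over the prior.

Define $\Psi_T(x)=1+x$ for $x\le1$, and $\Psi_T(x)=2\min(\sqrt x,T)$ for $x>1$. For $\varrho\in[0,1]$ and $\Lambda_t<\infty$,
\[
2\lambda_t-\varrho\lambda_t^2+\varrho\Lambda_t\ge\Psi_T(\Lambda_t),
\]
because $\lambda_t=1$ in the first case and $\lambda_t^2\le\Lambda_t$ in the second. By \eqref{eq:charge}, it follows that $\av{2\lambda-\bar\rho^z\lambda^2}+b(\bar\rho^z)\ge\av{\Psi_T(\Lambda)}$. Substitute this and \eqref{eq:info} into \eqref{eq:vt}. Let $n$, then $L$, then $T$ tend to infinity. Since $\Psi_T\uparrow\Psi$,
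\[
\tr(\Gamma\Omega)+b\ge\kappa\tr(\Gamma\Sigma_0)+\av{\Psi(\Lambda)}
\ge\tr\{\Gamma\Omega(\rho^\Gamma)\}+b(\rho^\Gamma)/a_K.
\]
This is (i). Part (ii) is Lemma \ref{lem:fixed} with $V=\Omega-\kappa\Sigma_0$.
\end{proof}

\section{Proofs for Sharpness and the Dichotomy}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $e_a=1/2$. Let $X\in\{1,\ldots,K\}$ be independent of $(A,Y)$, with $\Pr(X\ge t)=t^{-1/2}$ for $t\le K$ in both populations. The surrogates are blank before visit $X$ and equal $Y$ from that visit on. Put $p_t=\Pr(X=t)$ and $s_a^2=4\Var\{\varphi_a(Y)\mid A=a\}$. Then $D_t$ vanishes unless $X=t$, and $E(D_t^2\mid X,A)=s_A^2\ind(X=t)$.

For small $\gamma>0$, the design $\rho_t=\gamma s_AX^{-1/2}\ind(t\le X)$ has
\[
b(\rho)\Sigma(\rho)=(Es_A)^2(E\sqrt X)^2.
\]
On $\{X\ge t\}$, the forecasts through visit $t-1$ are functions of $A$ alone. A forecast design therefore equals some $x_{A,t}$ on that event, and
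\[
b(\rho')\ge E\sum_tt^{-1/2}x_{A,t},\qquad \Sigma(\rho')=E\sum_t\frac{p_ts_A^2}{x_{A,t}}.
\]
If $\Sigma(\rho')\le\Sigma(\rho)$, the Cauchy--Schwarz inequality yields
\[
\frac{b(\rho')}{b(\rho)}\ge\left\{\frac{\sum_t(t^{-1/2}p_t)^{1/2}}{\sum_tt^{1/2}p_t}\right\}^2.
\]
For $t<K$ we have $p_t=\frac12t^{-3/2}\{1+O(1/t)\}$, and $p_K=K^{-1/2}$. The numerator inside the braces is $2^{-1/2}\log K+O(1)$ and the denominator is $\frac12\log K+O(1)$. The squared ratio tends to two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Suppose the range is affinely independent. It is then finite, and $E\{\zeta(Y)\mid\cF_t\}$ determines the conditional law of $\zeta(Y)$. The proof of Theorem \ref{thm:whole} uses only that the outcome is $\cF_K$-measurable. Applying it to a numerical label of $\zeta(Y)$ gives $\operatorname{price}(\zeta)\le2$. Conversely, every $\zeta$-design is a forecast design. Apply Theorem \ref{thm:sharp} to a nonconstant coordinate of $\zeta$ and an outcome law that makes it nondegenerate. The design constructed there has finite $\Sigma$ for the whole contrast $(0,\zeta)$. Thus $\operatorname{price}(\zeta)\ge2$.

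Otherwise, take a minimal affinely dependent subset of the range. It has at least three points. The positive and negative parts of its affine relation, once normalized, give probability laws $\mu_0,\mu_1$ with the same mean whose supports partition the subset. Label them so that $\mu_1$ has at least two support points, one of which is $z$. By minimality, the support of $\mu_0$ together with $z$ is affinely independent. Some affine function therefore vanishes on that support and equals one at $z$. It has mean zero under both laws, so its variance is zero under $\mu_0$ and positive under $\mu_1$. Let $x$ be its linear part.

Take $K=1$, $e_a=1/2$, and $X\sim\operatorname{Bernoulli}(\delta)$ in both populations. In arm one, let $\zeta(Y)$ have conditional law $\mu_X$. Let $\rho_1$ vanish in arm zero. In arm one, let it equal $1$ if $X=1$ and $\delta$ if $X=0$. Then $\Sigma(\rho)$ is finite, $b(\rho)\le c_1\delta$, and $x^\top\Sigma(\rho)x$ equals its positive value under complete follow-up. A $\zeta$-design is constant in arm one, so matching this variance forces that constant to be one. Its cost is at least $c_1/2$. Now let $\delta\downarrow0$.
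\end{proof}

\section{Proofs for Estimation and Finite-Sample Inference}

\begin{proof}[Proof of Proposition \ref{prop:estimation}]
Condition on the pilot. Averaging over $U$ telescopes the inner sum in \eqref{eq:estimator}, so the bias is
\[
E\bigl[\ind(A=a)(\widehat w-w)\{m_0(y)-\widehat m_0(y)\}\bigr]=o_p(n^{-1/2}),
\]
uniformly in $y$. Let $\widetilde\psi_a$ be \eqref{eq:estimator} with the true $w,m,\rho$ and the same uniform variables. It is unbiased. By Assumption \ref{ass:pilot} and overlap, the summands of $\widehat\psi_a-\widetilde\psi_a$ tend to zero in $L_2$, uniformly in $y$.

A family of functions that is pointwise monotone in a real index has nested subgraphs, and so is a VC-subgraph class of index at most two. The summands are fixed finite sums of such families times bounded multipliers. They thus have bounded envelopes and polynomial uniform covering numbers, with constants that do not depend on the pilot. Right continuity gives pointwise measurability. For such a class with $L_2$ radius at most $\delta<1/2$, the expected supremum of the empirical process is $O\{\delta\sqrt{\log(1/\delta)}+n^{-1/2}\log(1/\delta)\}$ \citep[Corollary 5.1]{CCK2014}. Consequently $\sup_y|\widehat\psi_a-\widetilde\psi_a|=o_p(n^{-1/2})$, and the oracle classes are Donsker.

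Let $q$ be a regular quantile of level $\tau$. The squared $L_2$ distance between the oracle summands at $y$ and $q$ is $O(|\psi_a(y)-\psi_a(q)|)$. Hence, uniformly for $|y-q|\le L/\sqrt n$,
\[
\widehat\psi_a(y)-\tau=f_a(q)(y-q)+\widetilde\psi_a(q)-\tau+o_p(n^{-1/2}).
\]
Also $\sup_y|\widehat\psi_a-\psi_a|=O_p(n^{-1/2})$, so the first crossing of $\tau$ is within $O_p(n^{-1/2})$ of $q$. It follows that
$\widehat q_a-q=-\{\widetilde\psi_a(q)-\tau\}/f_a(q)+o_p(n^{-1/2})$. By linearity,
\[
\widehat\theta-\theta=\frac1{n_0}\sum_{\text{target}}\chi+\frac1n\sum_{\text{source}}\sum_t\frac{\ind(U\le\rho_t)}{\rho_t}D_t+o_p(n^{-1/2}).
\]
The terms of the inner sum are martingale differences with total covariance $\Sigma(\rho)$. The central limit theorem gives the normal limit, and the law of large numbers gives the cost.

For the last assertion, the entries of $R_t$ in each arm are linear combinations of $w^2\{m_t(y\wedge y')-m_t(y)m_t(y')\}$. Their fitted versions converge in probability, by consistency and the identity $E\{w\ind(A=a)|m_t(y)-m_t(q)|\}=|\psi_a(y)-\psi_a(q)|$. The floored rule is a bounded continuous function of $(r_0,\ldots,r_{K-1})\in[0,\infty)^K$, so it converges in $L_2$.
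\end{proof}

Two observations are used below. For $\nu$ as in Definition \ref{def:cost}, take the contrast formed by the arm-$a$ indicators at its support points, with $\Gamma=\operatorname{diag}(\nu)$. Then $H(\nu)=\langle\sqrt\Lambda\rangle$ by \eqref{eq:rulecost}. Inequality \eqref{eq:charge} and Cauchy--Schwarz give
\begin{equation}\label{eq:Hlower}
H(\nu)^2\le b(N)\av{1/N}
\end{equation}
for every nonnegative, nonincreasing, predictable $N$ for which both factors are finite. In particular, $H<\infty$. If $0<\gamma\le2\sqrt{c_1}/\|w\|_\infty$, the rule for $\gamma^2\Gamma$ is $\rho=\gamma\Lambda^{-1/2}\le1$, and \eqref{eq:rulecost} gives
\begin{equation}\label{eq:Hupper}
b(\rho)\le2\gamma H(\nu),\qquad\av{1/\rho}=H(\nu)/\gamma.
\end{equation}
Second, if $x_0,\ldots,x_t\in[0,1]$ and $N_1\ge\cdots\ge N_t>0$, then summation by parts, with $1/N_0=0$, gives
\begin{equation}\label{eq:abel}
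\left|\sum_{s=1}^t\frac{x_s-x_{s-1}}{N_s}\right|
=\left|\sum_{s=1}^t(x_t-x_{s-1})\left(\frac1{N_s}-\frac1{N_{s-1}}\right)\right|\le\frac1{N_t}.
\end{equation}
The absence of a factor $t$ here keeps the constants free of $K$.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Write $w_a=w\ind(A=a)$ and $D_t^y=w_a\{m_t(y)-m_{t-1}(y)\}$.

\emph{Lower bound.} Take a procedure as in Definition \ref{def:cost}, with expected cost $B$, and put $L=\log(1/\alpha)$. Suppose that $Q$ moves $\psi_a(y)$ by at least $2\varepsilon$ for some $y\in\cY$. Consider the event that the interval at $y$ has length at most $\varepsilon$ and contains the value under $P$. Its probability is at least $1/2$ under $P$ and at most $\alpha$ under $Q$. By data processing, the Kullback--Leibler divergence between the transcript laws satisfies
\begin{equation}\label{eq:kl}
\operatorname{KL}(P\,\|\,Q)\ge L/2-\log2\ge L/4.
\end{equation}

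First obtain $Q$ by replacing $Y$, independently with probability $4\varepsilon$, by $y$ if $\psi_a(y)\le1/2$ and by $y+1$ otherwise. This moves $\psi_a(y)$ by at least $2\varepsilon$. The two laws agree on $\cF_{K-1}$, and $dP/dQ\le(1-4\varepsilon)^{-1}\le e^{8\varepsilon}$. By Lemma \ref{lem:transcript}(i), the divergence is at most $8\varepsilon$ times the expected number of completed units, and hence at most $8\varepsilon B/C$. Therefore
\begin{equation}\label{eq:floor}
CL/\varepsilon\le32B.
\end{equation}

Next let $\bar\rho$ be the induced design under $P$, and put $\beta=L/(8\varepsilon)$ and $N_t=n\bar\rho_t+\beta w_a$. By \eqref{eq:floor}, $b(N)=B+\beta C\le5B$. For $y\in\cY$ define
\[
h_t=\sum_{s\le t}D_s^y/N_s,\qquad V_y=E\sum_t(D_t^y)^2/N_t.
\]
By \eqref{eq:abel}, $|h_t|\le1/\beta$. Suppose that $V_y\ge4\varepsilon/\beta$, and put $u=2\varepsilon/V_y\le\beta/2$. Then $dQ=(1+uh_K)dP$ defines a law with the same baseline, and it moves $\psi_a(y)$ by $uV_y=2\varepsilon$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, Lemma \ref{lem:transcript} gives
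\[
\operatorname{KL}(P\,\|\,Q)\le u^2E\sum_tn\bar\rho_t(D_t^y)^2/N_t^2\le u^2V_y\le\varepsilon\beta=L/8.
\]
This contradicts \eqref{eq:kl}. Thus $V_y<32\varepsilon^2/L$ for all $y\in\cY$. Averaging over $\nu$ and applying \eqref{eq:Hlower} gives $H^2L/\varepsilon^2\le160B$. Adding \eqref{eq:floor} proves the lower bound for every $\cY$.

\emph{Upper bound for $J$ thresholds.} Now put
\[
L=\log(4J/\alpha),\qquad\gamma=\frac{64HL}{n\varepsilon^2},\qquad\beta=\frac{72L}{n\varepsilon}.
\]
Take $n\ge2$ so large that $\gamma\le2\sqrt{c_1}/\|w\|_\infty$ and $\beta\|w\|_\infty\le1$. Let $\mathcal D$ be the convex set of forecast designs with $\rho_K\ge\beta w_a$ and $b(\rho)\le2\gamma H+\beta C$. On $\mathcal D$, the functions $V_y(\rho)=E\sum_t(D_t^y)^2/\rho_t$ are finite and convex.

Suppose that $H>0$. For each $\nu$, flooring the design in \eqref{eq:Hupper} at $\beta w_a$ gives a member of $\mathcal D$ with $\int V_y\,d\nu\le H/\gamma$. Hence some $\rho\in\mathcal D$ has $\max_yV_y(\rho)\le2H/\gamma$. Otherwise, the convex set of vectors that dominate some $(V_y(\rho))_y$ could be separated from $(-\infty,2H/\gamma)^J$, and the normalized separating vector would be a $\nu$ with $\int V_y\,d\nu\ge2H/\gamma$ throughout $\mathcal D$. If $H=0$, all $D_t^y$ vanish $P$-almost surely and we take $\rho_t=\beta w_a$. In either case,
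\begin{equation}\label{eq:var}
\max_y\sqrt{2V_y(\rho)L/n}\le\varepsilon/4.
\end{equation}

Choose versions of the forecasts and of $\rho$ on all histories, so that $m_t\in[0,1]$, $m_K(y)=\ind(Y\le y)$, and the monotonicity and floor of $\rho$ hold everywhere. Define
\[
Z^y=\psi_a(y;P)+\sum_tM_tD_t^y/\rho_t.
\]
Under any $Q$ with the given baseline law, telescoping gives $E_QZ^y=\psi_a(y;Q)$. By \eqref{eq:abel}, $Z^y$ lies in a fixed interval of length $2/\beta$. Its variance under $P$ is $V_y(\rho)$.

We use Theorems 4 and 10 of \citet{MaurerPontil2009}. For i.i.d.\ variables in $[0,1]$ with mean $\mu$, standard deviation $s$, sample mean $\widehat\mu$, and sample standard deviation $\widehat s$, each of the bounds
\[
\mu-\widehat\mu\le\widehat s\sqrt{\frac{2\log(2/\delta)}n}+\frac{7\log(2/\delta)}{3(n-1)},\qquad
\widehat s\le s+\sqrt{\frac{2\log(1/\delta)}{n-1}}
\]
holds with probability at least $1-\delta$. Apply the first, after rescaling, to both signs and all thresholds with $\delta=\alpha/(2J)$. The resulting intervals have simultaneous coverage at least $1-\alpha$ under every $Q$. By the second bound and \eqref{eq:var}, with $P$-probability at least $1-\alpha$ all half-widths are at most
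\[
\frac\varepsilon4+\frac{26L}{3\beta(n-1)}\le\frac\varepsilon4+\frac{18L}{\beta n}=\frac\varepsilon2.
\]
The expected cost is at most $n(2\gamma H+\beta C)=128H^2L/\varepsilon^2+72CL/\varepsilon$.

\emph{Uniform bands.} Put $J+1=\lceil3/\varepsilon\rceil$, and choose $y_j$ with $\psi_a(y_j;P)=j/(J+1)$. Apply the preceding construction at precision $\varepsilon/3$. Between adjacent grid points, use the lower limit from the left point and the upper limit from the right point, with $0$ and $1$ at the ends. Monotonicity preserves coverage under every $Q$. Under $P$, with probability at least $1-2\alpha$, all grid intervals cover and have length at most $\varepsilon/3$. The band then has width at most $\varepsilon$.
\end{proof}

\section{Proof for the Analytic Illustration}

\begin{proof}[Proof of Proposition \ref{prop:brownian}]
Only arm one contributes. Put $S_0=0$ and $Z_t=2^{t/2}S_t$ for $t<K$. Then $m_t(0)=\Phi(-Z_t)$, where $\Phi$ is the standard normal distribution function, and $R_t=4\Phi(Z_t)\Phi(-Z_t)$ in arm one. For $t\ge1$, the density of $Z_t$ is $O(2^{-t/2})$ everywhere and has that order on $[-1,1]$. Since $\{\Phi(z)\Phi(-z)\}^{1/2}$ is integrable,
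\[
E\sqrt{R_t}\asymp ER_t\asymp2^{-t/2}\qquad(0\le t<K).
\]
For $1\le t<K$, the conditional law of $Z_t$ given $\cF_{t-1}$ is $N(\sqrt2Z_{t-1},1)$. Hence $E(D_t^2\mid\cF_{t-1})$ is bounded below by a positive constant on $\{A=1,|Z_{t-1}|\le1\}$. The same holds for $t=K$, where it equals $R_{K-1}$. By Cauchy--Schwarz, every design with finite $\Sigma(\rho)$ has
\[
\sqrt{b(\rho)\Sigma(\rho)}\ge\sum_t\sqrt{c_t}\,E\sqrt{E(D_t^2\mid\cF_{t-1})}\gtrsim K.
\]
On the other hand, $\sqrt{\Lambda_t}-\sqrt{\Lambda_{t-1}}\le\sqrt{c_t/R_{t-1}}$ gives $H\le\sum_t\sqrt{c_t}\,E\sqrt{R_{t-1}}\lesssim K$. By \eqref{eq:Hupper}, the rule with small $\Gamma$ has $b\Sigma\le2H^2$. This proves $H\asymp K$ and the claims about the optimal order.

For a two-phase design with landmark $j\ge1$, apply Cauchy--Schwarz to the two blocks of visits:
\[
\sqrt{b(\rho)\Sigma(\rho)}\ge\sqrt{c_j}\,E\sqrt{E(D_1^2\mid\cF_0)}+\sqrt{c_K}\,E\sqrt{R_j}
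\gtrsim2^{j/2}+2^{(K-j)/2}\gtrsim2^{K/4}.
\]
For $j=0$, the second term alone suffices. For a fixed schedule, the last visit gives
\[
b(\rho)\Sigma(\rho)\ge c_K\bigl\{E\sqrt{E(R_{K-1}\mid\cF_0)}\bigr\}^2\gtrsim2^{K/2}.
\]
Since $C\asymp2^K$, the proof is complete.
\end{proof}

\end{document}
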